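# A Determinant Bound on the Cost of Approximating the Ising Log-Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the spectrum of an Ising model governs the time needed to approximate its log-partition function. The parameter matrix of any model on $\{0,1\}^n$ can be written as a diagonal matrix plus $R+P-N$, where $R$ has operator norm at most a fixed $\rho<1$, and $P,N$ are positive semidefinite. We give a randomized algorithm that computes the log-partition function within $\epsilon$, and samples approximately from the model, in time polynomial in $1/\epsilon$ and in
$$n\,\det(I+N)\prod_{k=1}^{d}\Big(2+\frac nd\lambda_k(P)\Big),\qquad d=\mathbf{rank}\,P .$$
The degree of the polynomial depends only on $\rho$, and the number of outlying eigenvalues is unrestricted. The best earlier general bound was exponential in the trace of $N$. Under the randomized exponential time hypothesis, we show that a power of $\det(I+N)$ is necessary. So is a factor $n^{\Omega(d)}$, even when the positive eigenvalues exceed the high-temperature threshold by an arbitrarily small constant. The algorithm rests on a particle method and on a concentration property of random partitions of the variables.

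## 1 Introduction

### 1.1 Problem statement

A symmetric $n\times n$ matrix $Q$ defines an Ising model, which gives weight $\exp(x^TQx)$ to each $x\in\{0,1\}^n$. Inference and maximum-likelihood fitting both depend on its log-partition function
$$Z(Q)=\log\sum_{x\in\{0,1\}^n}\exp(x^TQx). \tag{1}$$

The cardinality bound of El Ghaoui [1] is an upper bound on $Z$ that is exact for the *standard* models $Q=\mu I+\lambda\mathbf 1\mathbf 1^T$. Elsewhere its error is at most twice the $l_1$-distance to those models. It works by slicing the cube along the one direction in which a standard model has an outlying eigenvalue. Finer partitions are also considered in [1], but each new direction multiplies the number of slices by a power of $n$. We ask what an outlying direction really costs, given its sign and size, when there may be any number of them.

Fix $\rho\in(0,1)$ and write
$$Q=D(q)+R+P-N,\qquad \|R\|\le\rho,\quad P\succeq0,\quad N\succeq0,\quad d=\mathbf{rank}\,P, \tag{2}$$
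where $D(q)$ is diagonal. Such a decomposition always exists: choose any $q$, and obtain $R$ by clipping the eigenvalues of $Q-D(q)$ to $[-\rho,\rho]$. We call $R$ the *bulk*. The nonzero eigenvalues of $P$ and $N$ are the sizes of the *positive* and *negative outliers*. The decomposition is part of the input.

### 1.2 Prior work

When $P=N=0$, Glauber dynamics mixes rapidly [2, 3]. (In $\pm1$ variables, $\rho<1$ is the condition that the interaction matrix have spectral width less than one.) For $\rho>1$, approximation is NP-hard even without outliers [4].

The closest work is that of Koehler, Lee and Risteski [5]. For fixed $\rho$ and accuracy, their running time has the form
$$\big(n(1+\|Q\|)\big)^{O(1+d)}\exp\big(O(\mathbf{Tr}\,N)\big).$$
They show that one exponentially large negative outlier makes the problem NP-hard. They also note that their bound is nontrivial only for $d=o(n/\log n)$, and ask whether the logarithm can be removed.

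Strong negative outliers have been treated in special cases: the direction $\mathbf 1$ and the related fixed-cardinality models [6, 7], and a single direction with small entries [8]. When $\|Q\|_F^2=o(n)$, convex hierarchies give additive error $o(n)$ in subexponential time [9]. Eldan [10] bounds the *error* of the mean-field approximation by a log-determinant, which measures the information in a Gaussian observation. A similar quantity will govern our running time.

We borrow several tools. Coarse estimates are refined as in [11], and importance sampling is analyzed as in [12]. Section 3 draws on the reordering of partial sums in integer programming [13], on sensitivity sampling [14], and on self-normalized inequalities [15]. Section 4 is related to correlation rounding [16], and uses conditionally independent copies as in [17]. Section 5 uses a transport argument from [18], the proximal sampler [20], and algorithmic stochastic localization [21].

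### 1.3 Main results and outline

Define the *cost* of the decomposition (2) as
$$\mathcal C:=n\,\det(I+N)\prod_{k=1}^d\Big(2+\frac nd\lambda_k(P)\Big), \tag{3}$$
where $\lambda_k(P)$ are the positive eigenvalues of $P$. Our main result, Theorem 3, is a randomized algorithm that approximates $Z(Q)$ within $\epsilon$ in time polynomial in $\mathcal C$ and $1/\epsilon$, for each fixed $\rho<1$. Thus $\mathbf{Tr}\,N$ in the exponent of [5] is replaced by $\mathbf{Tr}\log(I+N)$. Here are two consequences.

- With $r$ negative outliers of size at most $\lambda$ and no positive ones, the time is $n^{O(1)}(1+\lambda)^{O(r)}$. The exponent of $n$ does not depend on $r$. The time is polynomial whenever $r\log(1+\lambda)=O(\log n)$, for instance with $\log n/\log\log n$ outliers of polylogarithmic size.
- The time is $e^{o(n)}$ whenever the eigenvalues of $Q-D(q)$ satisfy $\sum_i\log(1+|\lambda_i|)=o(n)$. Indeed, $\rho=1/2$ then gives $d=o(n)$, hence $d\log(2n/d)=o(n)$. This covers the whole regime $\|Q\|_F^2=o(n)$, with error $\epsilon$ in place of $o(n)$. In the same way, $o(n)$ bounded outliers on top of any admissible bulk take time $e^{o(n)}$, which answers the question in [5] for bounded outliers.

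Theorem 4 gives lower bounds under the randomized exponential time hypothesis. A power of $\det(I+N)$ cannot be avoided, and neither can a factor $n^{\Omega(d)}$, even for positive eigenvalues just above the threshold. In the worst case, then, a negative outlier costs a power of its size, while each of a small number of positive outliers costs a power of $n$. We do not claim that the dependence on the sizes $\lambda_k(P)$ is optimal. Our exponents are large and grow as $\rho\to1$.

Section 2 makes two reductions. Section 3 treats models with $R=P=0$. Section 4 proves the property of random partitions that lets us add the bulk in section 5. Section 6 contains the lower bounds, and section 7 returns to maximum likelihood and convex upper bounds.

**Notation.** We assume $n\ge2$. The Euclidean norm is $|\cdot|$. For a matrix, $\|\cdot\|$ is the operator norm, and for a random vector $\|\xi\|=(\mathbf E|\xi|^2)^{1/2}$. The mean of a distribution $\mu$ is $m(\mu)$. Entropy, mutual information and relative entropy are written $H$, $I$ and $\mathrm{KL}$. The density of $\mathcal N(0,sI)$ is $\varphi_s$, and $*$ is convolution. Implied constants may depend on $\rho$. Running times count real arithmetic operations; appendix C discusses precision.

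## 2 Two Reductions

### 2.1 A factored form

Move the eigencomponents of $N$ with eigenvalue below $1-\rho$ into the bulk. The new bulk $R'$ has spectrum in $[-1,\rho]$. Since $x^Tx=\mathbf 1^Tx$ on the cube, after changing $q$ the weights become
$$w(x)=\exp\Big(q^Tx+\tfrac12|Lx|^2-\tfrac12|Ax|^2+\tfrac12|Bx|^2\Big). \tag{4}$$
Here $L^TL=2(R'+I)$, so $\|L\|^2\le\beta:=2+2\rho<4$. The matrix $B$ has $d$ rows and $B^TB=2P$. The matrix $A$ satisfies $A^TA\preceq2N$ and has $r\le\log\det(I+N)/\log(2-\rho)$ rows. Put $G=AA^T$, and define the *size* of $A$ as
$$\ell:=r+\log\det(I+G)=O(\log\det(I+N)).$$
We write $\mathcal Z=\sum_xw(x)$ for the total weight.

Fixing some variables changes $q$ and a known constant, and deletes columns of $L,A,B$. This does not increase $\|L\|$, $\ell$ or $BB^T$. All our estimates therefore apply to the resulting submodels, with $n$ kept as an upper bound on the number of variables.

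### 2.2 Coarse estimates suffice

To *solve* a model means to sample from it within total variation $\epsilon$, and to estimate $\log\mathcal Z$ within $\epsilon$ with probability at least $1-\epsilon$. We omit factors polynomial in $1/\epsilon$ from running times. The following facts are essentially known [11, 12], and are proved in appendix A.

**(E1)** Suppose that, for every assignment of an initial segment of the variables, the total weight of its completions can be estimated within a factor $F$, with probability at least $3/4$, in time $F$. Then the model can be solved in time polynomial in $n$ and $F$.

**(E2)** Suppose that a procedure, whose random choices have law $\mathbb Q$, outputs $\hat{\mathcal Z}\ge0$ with mean $\mathcal Z$. Let $\mathbb P=(\hat{\mathcal Z}/\mathcal Z)\mathbb Q$. If $\mathrm{KL}(\mathbb P\|\mathbb Q)\le k$, then $e^{O(1+k)}$ independent runs estimate $\mathcal Z$ within a factor $e^{O(1+k)}$, with probability at least $0.9$.

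## 3 The Case of Concave Models

Call the model (4) *concave* if $L=B=0$. Assume $r\ge1$, since otherwise it is a product measure. After multiplying by a constant, $w(x)=e^{q^Tx}\varphi_1(Ax)$. Let $a_i$ be the columns of $A$.

Dynamic programming on rounded partial sums of $\sum_ia_ix_i$ takes time $n^{\Omega(r)}$, because the range is long and rounding errors accumulate. We will confine a noisy version of the partial sums to a known narrow tube, and replace rounding by unbiased resampling.

### 3.1 The tube

Let $J=50n^2$, and give each variable an independent uniform *slot* in $\{1,\dots,J\}$. For an index $k$, put $u=k/J$ and $v=u(1-u)$, and let $S_k$ be the set of variables with slot at most $k$. Draw $x$ from the model and a standard Brownian bridge $b$ in $\mathbf R^r$, independently of each other and of the slots. Define
$$y_k=\sum_i\varepsilon_{ik}a_ix_i+b(u),\qquad \varepsilon_{ik}=\mathbf 1\{i\in S_k\}-u.$$
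Then $y_0=y_J=0$. Let $\alpha_k$ be the convolution of the measures $\delta_0+e^{q_i}\delta_{a_i}$ over the variables in slot $k$, with $\alpha_k=\delta_0$ for an empty slot. Let $g_k=\alpha_k*\varphi_{1/J}$.

Given $x$ and the slots, $y_k-\sum_{i\in S_k}a_ix_i$ is a Brownian bridge from $0$ to $-Ax$. Its normalizing constant $\varphi_1(Ax)$ cancels the same factor in $w(x)$. Hence, given the slots, $(y_1,\dots,y_{J-1})$ has density
$$\mathcal Z^{-1}\prod_{k=1}^Jg_k(y_k-y_{k-1}). \tag{5}$$

For $0<k<J$, let $\gamma_k$ be the density of $\mathcal N(0,v\Sigma_k)$, where
$$\Sigma_k=2I+G+\frac1u\sum_{i\in S_k}a_ia_i^T+\frac1{1-u}\sum_{i\notin S_k}a_ia_i^T.$$
The inequality $e^{\xi-\xi^2/2}\le1+\xi+\xi^2/2$ gives $\mathbf E\exp(\xi-\xi^2/2-\mathbf E\xi^2/2)\le1$ for centered $\xi$. For fixed $x$ and $\theta\in\mathbf R^r$, apply this to the independent variables $\varepsilon_{ik}x_i\theta^Ta_i$. We have $\mathbf E\varepsilon_{ik}^2=v$, while $\varepsilon_{ik}^2$ is at most $v/u$ on $S_k$ and at most $v/(1-u)$ off it. Including the bridge, we get
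$$\mathbf E\exp\Big(\theta^Ty_k-\frac v2\theta^T(\Sigma_k-I)\theta\Big)\le1 .$$
Integrating over $\theta\sim\mathcal N(0,I/v)$ yields
$$\mathbf E\,\frac{(2\pi v)^{-r/2}}{\det(\Sigma_k)\,\gamma_k(y_k)}\le1 .$$
Define the *tube* by the sets
$$E_k=\{y:\ (2\pi v)^{-r/2}\le100J\det(\Sigma_k)\gamma_k(y)\}. \tag{6}$$
By Markov's inequality and a union bound, the path leaves the tube with probability at most $0.01$. So, with probability at least $0.98$, the slots satisfy
$$\mathbf{Prob}(y_k\in E_k\text{ for all }0<k<J\mid\text{slots})\ge\tfrac12. \tag{7}$$

The last term of $\Sigma_k$ is a martingale in $k$ started at $G$. The term before it is such a martingale in reversed time. The concave function $X\mapsto\log\det(I+X)$ turns each into a nonnegative supermartingale, which ever exceeds $50\log\det(I+G)$ with probability at most $0.02$. This function is also subadditive on positive semidefinite matrices. Thus, with probability at least $0.96$,
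$$\det\Sigma_k\le e^{101\ell}\quad\text{for all }0<k<J. \tag{8}$$

### 3.2 The particle method

The algorithm draws the slots, and gives up if two variables share one. This has probability at most $0.01$. It then maintains a positive measure $\mu_k$ on $\mathbf R^r$ with at most $M=\lceil10^{10}J^2e^{101\ell}\rceil$ atoms, starting from $\mu_0=\delta_0$.

At step $k$, put $\mu_k'=\mu_{k-1}*\alpha_k$, which has at most $2M$ atoms, and $f_k=\mu'_k*\varphi_u$. If $k=J$, output $\hat{\mathcal Z}=f_J(0)$. Otherwise, define distributions on the atoms by
$$\pi_k(s\mid y)=\frac{\mu_k'(s)\varphi_u(y-s)}{f_k(y)},\qquad \pi_k(s)=\int\pi_k(s\mid y)\gamma_k(y)\,dy.$$
We can sample from $\pi_k$ by drawing $y$ and then $s$. Take $O(M\log(JM))$ samples, and let $p_k$ be the average of their empirical distribution and the uniform distribution on the atoms. Then draw fresh independent $s_1,\dots,s_M$ from $p_k$, and set
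$$\mu_k=\frac1M\sum_{j=1}^M\frac{\mu'_k(s_j)}{p_k(s_j)}\,\delta_{s_j}.$$
The conditional mean of $\mu_k$ is $\mu_k'$.

With probability at least $0.99$ we have $p_k\ge\pi_k/4$ at every step. For atoms with $\pi_k(s)\le1/M$ this comes from the uniform part of $p_k$, and for the others from a Chernoff bound.

### 3.3 Quality analysis

Fix distinct slots satisfying (7) and (8). Let $\bar h_k(y)$ be the integral of $\prod_{j>k}g_j(y_j-y_{j-1})$ over $y_{k+1},\dots,y_{J-1}$, with $y_k=y$ and $y_J=0$. Let $h_k\le\bar h_k$ be the same integral with each $y_j$ restricted to $E_j$. For $0<k<J$ put
$$\bar X_k=\int f_k\bar h_k,\qquad X_k=\int_{E_k}f_kh_k,\qquad X_k^+=\int_{E_k}(\mu_k*\varphi_u)h_k,$$
and set $X_J=\bar X_J=\hat{\mathcal Z}$.

Since $f_{k+1}=(\mu_k*\varphi_u)*g_{k+1}$, the sequence $\bar X_k$ is a nonnegative martingale. By (5) it starts at $\mathcal Z$, so it stays below $100\mathcal Z$ with probability at least $0.99$. The same identity gives $X_{k+1}=\int(\mu_k*\varphi_u)h_k\ge X_k^+$. Also, $X_1\ge\mathcal Z/2$ by (5) and (7). Therefore
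$$\hat{\mathcal Z}\ge\frac{\mathcal Z}2+\sum_{0<k<J}(X_k^+-X_k), \tag{9}$$
and the summands are martingale differences.

To bound their variance, let $c(s)=\int_{E_k}\pi_k(s\mid y)f_k(y)h_k(y)\,dy$. Then $X_k^+$ is the average of the $M$ terms $c(s_j)/p_k(s_j)$. By the Cauchy–Schwarz inequality,
$$c(s)^2\le\pi_k(s)\int_{E_k}\pi_k(s\mid y)\frac{(f_kh_k)^2}{\gamma_k}\,dy .$$
When $p_k\ge\pi_k/4$, the conditional variance of $X_k^+$ is thus at most $(4/M)\int_{E_k}(f_k\bar h_k)^2/\gamma_k$.

The function $f_k\bar h_k$ is a positive combination of products $\varphi_u(y-s)\varphi_{1-u}(y+s')$. Each product is a multiple of a Gaussian density with covariance $vI$. Hence $f_k\bar h_k\le(2\pi v)^{-r/2}\bar X_k$ everywhere, wherever the atoms lie. By (6) and (8), the conditional variance is at most
$$400Je^{101\ell}\bar X_k^2/M.$$

Keep in (9) only the summands for which $\bar X_k\le100\mathcal Z$ and $p_k\ge\pi_k/4$. Both conditions are decided before the resampling. The resulting sum has variance at most $4\cdot10^{-4}\mathcal Z^2$, so it is at least $-\mathcal Z/4$ with probability at least $0.99$. Adding all failure probabilities, we find that $\mathcal Z/4\le\hat{\mathcal Z}\le100\mathcal Z$ with probability at least $0.9$. Together with (E1), this proves the following.

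**Theorem 1 (Concave models)** *A model with weights $\exp(q^Tx-\frac12|Ax|^2)$, where $q$ is arbitrary and $A$ has size $\ell$, can be solved by a randomized algorithm in time polynomial in $n$ and $e^\ell$.*

## 4 Random Partitions

A concave model on the cube can have distant modes, which obstructs the usual ways of adding a bulk. We show that a random partition of the variables isolates one mode, at an information cost of $O(\ell)$. In this section, implied constants depend only on an integer $t\ge3$ and a number $\kappa\in[1,2)$.

### 4.1 Splitting a model

Let $T$ be uniform on $\{1,\dots,t\}^n$, with blocks $S_j=\{i:T_i=j\}$. Let $x^{(j)}$ be $x$ with the entries outside $S_j$ set to zero. Define
$$A_Tx=\sqrt t\,\big(Ax^{(j)}-Ax/t\big)_{j=1}^t .$$
This vector lies in the space $\mathcal H$ of $t$-tuples in $\mathbf R^r$ with sum zero. A *split* of $x$ is a pair $U=(T,\tau)$, where $\tau=A_Tx+\zeta$ and $\zeta$ is standard Gaussian on $\mathcal H$. Each split uses fresh, independent $T$ and $\zeta$.

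Let $\gamma$ be the centered Gaussian density on $\mathcal H\cong\mathbf R^{t-1}\otimes\mathbf R^r$ with covariance $I\otimes(I+G)$. For fixed $x$, the vector $A_Tx$ is a sum of independent centered terms, with covariance $I\otimes AD(x)A^T\preceq I\otimes G$. The formula for Gaussian relative entropy then gives, for *every* distribution of $x$,
$$I(x;U)+\mathbf E\,\mathrm{KL}\big(\mathrm{law}(\tau\mid T)\,\|\,\gamma\big)=\mathbf E\,\mathrm{KL}\big(\mathcal N(A_Tx,I)\,\|\,\gamma\big)\le t\ell/2. \tag{10}$$

If $x$ has weights $w$, its conditional distribution given $U$ has weights
$$w_U(x)=w(x)\exp\big(\tau^TA_Tx-\tfrac12|A_Tx|^2\big). \tag{11}$$
We have $|Ax|^2+|A_Tx|^2=t\sum_j|Ax^{(j)}|^2$. So $w_U$ is again of the form (4), with $A$ replaced by a block-diagonal matrix with $tr$ rows. By concavity of $\log\det$, its size is at most $t\ell$.

For the rest of the section, $x$ is drawn from a concave model $\nu$. Its conditional distribution $\nu_U$ is then a product over the blocks. Define the *defect* of a distribution $\mu$ as
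$$\Delta_\kappa(\mu)=\max_\eta\ \big\{\kappa|m(\eta)-m(\mu)|^2-\mathrm{KL}(\eta\|\mu)\big\}.$$
By Pinsker's inequality, independent variables have zero defect for $\kappa\le2$. Our goal is $\mathbf E\Delta_\kappa(\nu_U)=O(\ell)$ for large $t$.

The defect of a product is at most the sum of the defects of its factors. By symmetry, it is enough to treat the block $S=S_1$. Obtain $\eta_U$ from $\nu_U$ by replacing the factor on $S$ with a maximizer in the definition of its defect, chosen measurably. Given $(x,U)$, draw $Y\sim\eta_U$. Put
$$\bar x=\mathbf E[x\mid U],\quad \bar Y=\mathbf E[Y\mid U],\quad v=\bar Y-\bar x,\quad D_0=\mathbf E\,\mathrm{KL}(\eta_U\|\nu_U).$$
The vector $v$ is supported on $S$, and we must bound $\kappa\|v\|^2-D_0$.

### 4.2 Stability of the means

Conditional independence of the blocks gives, with block indices taken modulo $t$,
$$H(x_i\mid U)\le H(x_i\mid T,x_{S_{T_i+1}})=H(x_i\mid T,x_{S_{T_i}\setminus\{i\}}).$$
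The equality holds because the two random index sets have the same law and are independent of $x$. Summing over $i$ and using the chain rule,
$$\sum_iH(x_i\mid U)\le\sum_jH(x_{S_j}\mid T)\le H(x\mid U)+tI(x;U)=H(x\mid U)+O(\ell). \tag{12}$$

We claim that for any further random variable $\Xi$,
$$\begin{aligned}\|\mathbf E[x\mid U,\Xi]-\bar x\|^2&\le I(x;\Xi\mid U)+O(\ell),\\ \|\mathbf E[Y\mid U,\Xi]-\bar Y\|^2&\le2I(Y;\Xi\mid U)+O(\ell).\end{aligned} \tag{13}$$
By Pinsker's inequality, the first left-hand side is at most $\sum_iI(x_i;\Xi\mid U)$, and (12) gives the bound. The same argument handles the entries of $Y$ outside $S$, which have the same conditional law as those of $x$.

On $S$ we use maximality. Replace the law of $Y_S$ given $U$ by its law given $(U,\Xi)$. The expected objective in the definition of the defect changes by
$$\kappa\|\mathbf E[Y_S\mid U,\Xi]-\bar Y_S\|^2-I(Y_S;\Xi\mid U).$$
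This change cannot be positive, which completes the proof of (13).

We also need a decoupling inequality, proved in appendix B. If $f_i(j)$ are bounded functions of $\Xi$, and $T$ is uniform on $\{1,\dots,t\}^n$, then
$$\Big|\mathbf E\sum_i\Big(f_i(T_i)-\frac1t\sum_jf_i(j)\Big)\Big|^2\le2I(T;\Xi)\ \mathbf E\sum_i\max_jf_i(j)^2. \tag{14}$$

### 4.3 The crossover argument

We now splice together several copies of $Y$. The spliced vector loses little log-weight, and it gains entropy if the copies have different means. This forces $D_0$ to be large.

Let $U'=(T',\tau')$ be a split of $Y$, with noise $\zeta'$. By (10), $I(U,Y;U')=I(Y;U')=O(\ell)$. Given $U'$, draw $t$ independent copies $(U_j,Y_j)$ from the conditional law of $(U,Y)$. Write $\mathbf U=(U_j)_j$ and $\mathbf Y=(Y_j)_j$. Conditional independence gives
$$I(T';\mathbf U,\mathbf Y)\le\sum_jI(U';U_j,Y_j)=O(\ell). \tag{15}$$
Define the spliced vector $Y^*$ by $Y_i^*=(Y_{T_i'})_i$. Let $\bar Y_j=m(\eta_{U_j})$, and put
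$$\delta_j=\bar Y_j-\frac1t\sum_k\bar Y_k,\qquad V=\frac1t\sum_j\|\delta_j\|^2=\Big(1-\frac1t\Big)\big\|\bar Y-\mathbf E[\bar Y\mid U']\big\|^2. \tag{16}$$

*The weight of $Y^*$.* Each $(T',Y_j)$ has the law of $(T',Y)$, so $\mathbf E\,q^TY^*=\mathbf E\,q^TY$. The vector $\zeta^j=\tau'-A_{T'}Y_j$ is standard Gaussian on $\mathcal H$ and independent of $Y_j$. Since the components of $\tau'$ sum to zero,
$$AY^*=\frac1t\sum_kAY_k-\frac1{\sqrt t}\sum_j\zeta_j^j.$$
The expected inner product of $AY_k$ and $\zeta^j_j$ is zero if $k=j$. Otherwise it equals $\mathbf E\langle\mathbf E[AY\mid U'],\mathbf E[\zeta_j'\mid U']\rangle$, and these numbers sum to zero over $j$. The cross terms therefore cancel, and convexity gives
$$\|AY^*\|^2\le\|AY\|^2+tr.$$

For any $\eta$ we have $\mathrm{KL}(\eta\|\nu)=\log\mathcal Z-\mathbf E_\eta\log w-H(\eta)\ge0$. Apply this to $\eta_U$ and to the law of $Y^*$ given $\mathbf U$. We obtain
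$$\mathbf E\,\mathrm{KL}(\eta_U\|\nu)\ge H(Y^*\mid\mathbf U)-H(Y\mid U)-tr/2 .$$
The ratio $\nu_U(y)/\nu(y)$ is proportional to $\exp(-|\tau-A_Ty|^2/2)$. Its logarithm at $Y$ thus exceeds its logarithm at $x$ by at most $|\zeta|^2/2$. Consequently
$$\mathbf E\,\mathrm{KL}(\eta_U\|\nu)\le D_0+I(x;U)+tr/2.$$
Finally, with $S_j'$ the blocks of $T'$,
$$H(Y^*\mid\mathbf U,T')\ge H(Y^*\mid\mathbf U,U')=\sum_jH(Y_{S_j'}\mid U,U')\ge H(Y\mid U,U')\ge H(Y\mid U)-O(\ell).$$
The last three displays combine to
$$D_0\ge I(Y^*;T'\mid\mathbf U)-O(\ell). \tag{17}$$

*The entropy gained.* The entries of $T'$ are independent, so subadditivity of entropy gives
$$I(Y^*;T'\mid\mathbf U)\ge\sum_iI(Y^*_i;T_i'\mid\mathbf U)-I(T';\mathbf U).$$
Let $p_i=\mathbf E[Y_i^*\mid\mathbf U]$ and $f_i(j)=4\delta_{j,i}(Y_{j,i}-p_i)-2\delta_{j,i}^2$. Pinsker's inequality and $2a^2\ge4a\delta-2\delta^2$ show that
$$I(Y_i^*;T_i'\mid\mathbf U)\ge2\mathbf E\big(\mathbf E[Y_i^*\mid T_i',\mathbf U]-p_i\big)^2\ge\mathbf Ef_i(T_i').$$
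We have $|f_i(j)|\le6|\delta_{j,i}|$ and $\sum_j\delta_j=0$. By (14) and (15),
$$\mathbf E\sum_if_i(T_i')\ge\frac4t\sum_j\mathbf E\,\delta_j^TY_j-2V-O(\sqrt{V\ell}).$$

Since $\delta_j$ is a function of $\mathbf U$, we may replace $Y_j$ here by $\mathbf E[Y_j\mid\mathbf U]$. Given $U_j$, the other $U_k$ carry at most $I(Y_j;U'\mid U_j)=O(\ell)$ information about $Y_j$. So (13) lets us further replace $\mathbf E[Y_j\mid\mathbf U]$ by $\bar Y_j$, at a cost $O(\sqrt{V\ell})$. As $\sum_j\delta_j^T\bar Y_j=\sum_j|\delta_j|^2$, inequality (17) becomes
$$D_0\ge2V-O(\sqrt{V\ell})-O(\ell). \tag{18}$$

### 4.4 Bounding the defect

It remains to compare $\|v\|^2$ with $V$. The point is that $v$ lives on the random set $S$, about which $U'$ says little.

Let $U''$ be a second split of $x$, and $\bar x''=\mathbf E[x\mid U'']$. By (10) and (13), both $\bar x$ and $\bar x''$ are within $O(\sqrt\ell)$ of $\mathbf E[x\mid U,U'']$ in the norm $\|\cdot\|$. Put $\omega=\mathbf E[\bar Y\mid U']-\bar x''$. Then (16) gives
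$$\|v-\omega\|\le\sqrt{V/(1-1/t)}+O(\sqrt\ell).$$

The vector $\omega\in[-1,1]^n$ is a function of $(U',U'')$, and
$$I(T;U',U'')\le I(x,Y;U',U'')\le I(Y;U')+I(x;U'')=O(\ell).$$
Applying (14) with $f_i(j)=\omega_i^2\mathbf 1\{j=1\}$, we get
$$\|\omega_S\|^2\le\|\omega\|^2/t+O(\|\omega\|\sqrt\ell)\le2\|\omega\|^2/t+O(\ell).$$
Hence $\|\omega_S\|\le\sqrt{2/(t-2)}\,\|\omega_{S^c}\|+O(\sqrt\ell)$. Because $v$ vanishes off $S$, both $\|\omega_{S^c}\|$ and $\|v-\omega_S\|$ are at most $\|v-\omega\|$. Therefore
$$\|v\|\le c_t\sqrt V+O(\sqrt\ell),\qquad c_t=\frac{1+\sqrt{2/(t-2)}}{\sqrt{1-1/t}}.$$
Choose $t$ so large that $\kappa c_t^2<2$. By (18),
$$\kappa\|v\|^2-D_0\le(\kappa c_t^2-2)V+O(\sqrt{V\ell})+O(\ell)=O(\ell).$$
We have proved the following.

**Theorem 2 (Random partitions)** *For every $\kappa\in[1,2)$ there are $t$ and $C$ with the following property. If $x$ is drawn from any concave model $\nu$ of size $\ell$, and $U$ is a split of $x$ into $t$ blocks, then $\mathbf E\,\Delta_\kappa(\nu_U)\le C\ell$.*

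## 5 The Determinant Bound

We now allow a bulk with $\|L\|^2\le\beta<4$, so that $|Lx|^2\le4n$. For a distribution $\mu$ of full support on the cube, let $\psi_\mu(u)=\log\mathbf E_\mu\exp(u^TL(x-m(\mu)))$. For $\sigma>0$, define
$$\Gamma_\sigma(\mu)=\sup_u\Big\{\psi_\mu(u)-\frac\sigma2|u|^2\Big\}=\max_\eta\Big\{\frac{|L(m(\eta)-m(\mu))|^2}{2\sigma}-\mathrm{KL}(\eta\|\mu)\Big\}. \tag{19}$$
The two forms agree by the variational formula for $\psi_\mu$. The second shows that $\Gamma_\sigma\le\Delta_\kappa$ whenever $\sigma\ge\|L\|^2/(2\kappa)$.

### 5.1 A transport inequality

Fix $h\in(0,1]$ with $h\sigma<1$. For $x\sim\eta$, let $\tilde\eta$ be the law of $z=\sqrt hLx+g$, with $g$ standard Gaussian. When $x\sim\mu$, the law of $x$ given $z$ is
$$\mu^z(x)\propto\mu(x)\exp\big(\sqrt h\,z^TLx-h|Lx|^2/2\big).$$
Put $\Gamma=\mathbf E_{z\sim\tilde\mu}\Gamma_\sigma(\mu^z)$, and write the density of $\tilde\mu$ as $e^{-\Phi}$. Direct computation gives
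$$\begin{aligned}\Phi(z')-\Phi(z)-\nabla\Phi(z)^T(z'-z)&=\tfrac12|z'-z|^2-\psi_{\mu^z}\big(\sqrt h(z'-z)\big)\\&\ge\tfrac12(1-h\sigma)|z'-z|^2-\Gamma_\sigma(\mu^z).\end{aligned}$$

Couple $z\sim\tilde\mu$ and $z'\sim\tilde\eta$ so as to minimize $\|z-z'\|$. Both laws are finite Gaussian mixtures, so they have finite second moment, entropy and Fisher information. Displacement convexity of entropy ([18]; [19, Ch. 10]) then states that their differential entropies satisfy
$$H(\tilde\eta)\le H(\tilde\mu)+\mathbf E\,\nabla\Phi(z)^T(z'-z).$$
We also have $H(\tilde\mu)=\mathbf E\Phi(z)$ and $\mathrm{KL}(\eta\|\mu)\ge\mathrm{KL}(\tilde\eta\|\tilde\mu)=\mathbf E\Phi(z')-H(\tilde\eta)$. It follows that
$$\tfrac12(1-h\sigma)\|z-z'\|^2\le\mathrm{KL}(\eta\|\mu)+\Gamma. \tag{20}$$
Since $\|z-z'\|^2\ge h|L(m(\eta)-m(\mu))|^2$, we obtain in particular
$$\Gamma_{\sigma'}(\mu)\le\Gamma\qquad\text{whenever } 1/\sigma'\le h(1-h\sigma). \tag{21}$$

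### 5.2 Estimating a mean

Suppose that $h\sigma\le1/9$, and that we can sample from every $\mu^z$. Consider the Markov chain that moves from $x$ to a sample of $\mu^z$, where $z=\sqrt hLx+g$. Start it from $\mu^0$, and let $\eta_j$ be its law after $j$ steps. Then $\mathrm{KL}(\eta_0\|\mu)\le e_0:=2n$.

Couple $z\sim\tilde\mu$ and $z'\sim\tilde\eta_j$ optimally, and let $e_{j+1}=\mathbf E\,\mathrm{KL}(\mu^{z'}\|\mu^z)$. Joint convexity gives $\mathrm{KL}(\eta_{j+1}\|\mu)\le e_{j+1}$. Put $u=\sqrt h(z'-z)$ and $\psi=\psi_{\mu^z}$, which is convex and nonnegative. Then
$$\mathrm{KL}(\mu^{z'}\|\mu^z)=u^T\nabla\psi(u)-\psi(u)\le\psi(2u)\le2\sigma|u|^2+\Gamma_\sigma(\mu^z).$$
By (20),
$$e_{j+1}\le\frac{4h\sigma}{1-h\sigma}(e_j+\Gamma)+\Gamma\le\frac{e_j+3\Gamma}2 .$$
After $j=\lceil\log_2 (2n)\rceil$ steps we have $e_j\le1+3\Gamma$. Apply (19) to the pair $\mu^{z'},\mu^z$ in the last coupling, and average. This gives $|L(m(\eta_j)-m(\mu))|^2\le2\sigma(e_j+\Gamma)$.

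Let $\hat\xi$ be the average of $Lx$ over $4n$ independent runs of the chain. Its variance is at most one, so
$$\mathbf E|\hat\xi-Lm(\mu)|^2\le2\sigma(1+4\Gamma)+1. \tag{22}$$

### 5.3 Adding the bulk

Consider (4) with $B=0$. Choose $\kappa\in[1,2)$ such that $\sigma_1:=\beta/(2\kappa)<1$, and take $t$ from Theorem 2. This is where $\beta<4$ is essential.

Draw $x$ from the model and a split $U$ of $x$. Let $y(s)=sLx+b(s)$, where $b$ is an independent Brownian motion. Given $U$ and the path up to time $s$, with $y(s)=y$, the law of $x$ is
$$\mu_{s,y}(x)=\frac{w_U(x)\exp(y^TLx-s|Lx|^2/2)}{\mathcal Z_{s}(U,y)}, \tag{23}$$
where the denominator is the total weight. This model has bulk factor $\sqrt{1-s}\,L$ and size at most $t\ell$.

Given $y(1)$ alone, $x$ follows a concave model with matrix $A$, and $U$ is still a split of $x$. Theorem 2 therefore gives $\mathbf E\,\Gamma_{\sigma_1}(\mu_{1,y(1)})=O(\ell)$. We claim that there are $\theta\in(0,1]$ and $\sigma$ with
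$$\theta\sigma=1/9,\qquad \bar\Gamma:=\mathbf E\,\Gamma_\sigma(\mu_{\theta,y(\theta)})=O(\ell). \tag{24}$$
If $\|L\|^2\le2/9$, take $\theta=1$ and $\sigma=1/9$, and use Theorem 2 directly. Otherwise take $\sigma=2/(1-\sigma_1)$ and $\theta=1/(9\sigma)$. Then (24) follows from (21) with $h=1-\theta\ge1/2$, because $h(1-h\sigma_1)\ge1/\sigma$.

Assume for now that we can sample from the models $\mu_{\theta,y}$ and compute their total weights. Put $J=16n^2$ and $h_0=\theta/J$. Consider the following procedure.

1. Draw $T$ uniformly and $\tau\sim\gamma$. Set $U=(T,\tau)$ and $y_0=0$.
2. For $k=0,\dots,J-1$, compute $\hat\xi_k$ as in section 5.2, with $\mu=\mu_{kh_0,y_k}$ and $h=\theta-kh_0$. The required distributions are $\mu^z=\mu_{\theta,\,y_k+\sqrt hz}$. Then draw $y_{k+1}\sim\mathcal N(y_k+h_0\hat\xi_k,h_0I)$.
3. Output
$$\hat{\mathcal Z}=\mathcal Z_\theta(U,y_J)\cdot\frac{\varphi_1(\tau)}{\gamma(\tau)}\prod_k\exp\Big(-\hat\xi_k^T(y_{k+1}-y_k)+\frac{h_0}2|\hat\xi_k|^2\Big).$$

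The factors after $\mathcal Z_\theta$ change the law $\mathbb Q$ of the procedure into one under which $\tau$ is standard Gaussian and $y$ is a Brownian motion. By (11) and (23), $\hat{\mathcal Z}$ is therefore unbiased. Moreover, $\mathbb P=(\hat{\mathcal Z}/\mathcal Z)\mathbb Q$ is the law under which $U$ and $y_k=y(kh_0)$ are generated from a true sample $x$, and each $\hat\xi_k$ is computed from $(U,y_k)$ with fresh randomness.

We bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$ by the chain rule. Step 1 contributes at most $t\ell/2$, by (10). Under $\mathbb P$, the $k$-th increment is conditionally a mixture of the laws $\mathcal N(h_0Lx,h_0I)$, with $x\sim\mu_{kh_0,y_k}$. Let $h_0\xi_k$ be its mean.

This increment contributes $h_0|\hat\xi_k-\xi_k|^2/2$, plus the relative entropy of the mixture with respect to $\mathcal N(h_0\xi_k,h_0I)$. The latter is at most the $\chi^2$-divergence, which for independent copies $x,x'$ equals
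$$\mathbf E\exp\big(h_0(Lx-\xi_k)^T(Lx'-\xi_k)\big)-1\le(4nh_0)^2 .$$
Here we used that the exponent is centered and bounded in absolute value by $4nh_0\le1$. At every step, the quantity $\Gamma$ in (22) has mean $\bar\Gamma$ under $\mathbb P$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{t\ell}2+\frac\theta2\big(2\sigma(1+4\bar\Gamma)+1\big)+1=O(1+\ell).$$

By (E2), we estimate $\mathcal Z$ within $e^{O(1+\ell)}$ using a number of calls polynomial in $n$ and $e^\ell$. The calls need not be exact. If each is solved to an accuracy much smaller than the reciprocal of their number, we lose at most $0.1$ in probability and a factor $2$ in the estimate. Then (E1) solves the model.

This reduces the model to polynomially many others, with $\|L\|^2$ multiplied by $1-\theta$ and $\ell$ by at most $t$. After a number of reductions depending only on $\beta$, we have $\|L\|^2\le2/9$. One more reduction gives concave models, to which Theorem 1 applies. Thus every model (4) with $B=0$ can be solved in time polynomial in $n$ and $e^\ell$.

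### 5.4 Adding the positive outliers

Suppose $d\ge1$. Let $\Sigma=I+(n/d)BB^T$, and let $\gamma_B$ be the density of $\mathcal N(0,\Sigma)$. Draw $z\sim\gamma_B$, and output
$$\frac{\varphi_1(z)}{\gamma_B(z)}\sum_x\exp\Big((q+B^Tz)^Tx+\tfrac12|Lx|^2-\tfrac12|Ax|^2\Big).$$
Section 5.3 evaluates the sum to any required accuracy. The output is unbiased, and the associated $\mathbb P$ is the law of $Bx+g$ for a true sample $x$. Since $B^T\Sigma^{-1}B\preceq(d/n)I$ and $|x|^2\le n$, convexity gives
$$\mathrm{KL}(\mathbb P\|\gamma_B)\le\max_x\mathrm{KL}\big(\mathcal N(Bx,I)\,\|\,\gamma_B\big)\le\tfrac12(d+\log\det\Sigma)=O(\log\mathcal C).$$
A last use of (E2) and (E1) proves our main result.

**Theorem 3 (Determinant bound)** *For every fixed $\rho<1$ there is a randomized algorithm with the following property. Given any decomposition (2) and $\epsilon\in(0,1)$, it estimates $Z(Q)$ within $\epsilon$ with probability at least $1-\epsilon$, and samples from the model within total variation $\epsilon$. Its running time is polynomial in $1/\epsilon$ and in*
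$$\mathcal C=n\,\det(I+N)\prod_{k=1}^d\Big(2+\frac nd\lambda_k(P)\Big),$$
*with a degree that depends only on $\rho$.*

## 6 Lower Bounds

The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$. We use two consequences. By sparsification [22] and the usual linear-size reduction, 1-in-3-SAT with $m$ variables and at most $m$ clauses needs time $2^{\Omega(m)}$. Also, a clique of size $d$ in a graph on $m$ vertices cannot be detected in time $f(d)m^{o(d)}$, for any computable $f$ [23]. Below, we allow a known additive constant in the log-weights.

### 6.1 Negative outliers

Take such an instance of 1-in-3-SAT. Let $e_j(x)\in\{-1,0,1,2\}$ be the number of true literals in clause $j$, minus one. Divide the clauses into $r\le m/\log m$ groups of at most $\lceil m/r\rceil$ each. For group $k$, put $F_k(x)=\sum_j3^je_j(x)$, numbering the clauses within the group. This affine function vanishes only if all its $e_j$ do, since the first nonzero one is not divisible by $3$.

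Consider the log-weights $-(m+3)\sum_kF_k(x)^2$. The log-partition function is at least $0$ if the instance is satisfiable, and at most $-3$ otherwise. The matrix $N$ has rank at most $r$ and norm at most $m^{O(1)}9^{m/r}$. Hence $\log\det(I+N)=O(m)$. We may take $r=1$, or take $r=\lfloor m/\log m\rfloor$, in which case $\|N\|$ is polynomial in $m$.

### 6.2 Positive outliers

We first encode a clique with $d$ large positive outliers, and then shrink them. Labels with distinct pairwise sums are used in a related way in [24].

Take a graph on $m\ge d$ vertices with at least one edge. Give vertex $i$ the label $i+3mi^2$, so that the sum of two labels determines the unordered pair, equal or not. For $z\in\mathbf R^d$, consider the following requirements, each of the form $c_e^Tz\in\Lambda_e$:

- each $z_k$ is a label;
- each $z_k+z_j$, for $k<j$, is the sum of the labels of the ends of an edge.

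Put $F(z)=-\frac12\sum_e\mathrm{dist}(c_e^Tz,\Lambda_e)^2$. If there is a $d$-clique, then $\max F=0$. If all distances are below $1/3$, rounding each $z_k$ to the nearest label gives a $d$-clique. So $\max F\le-1/18$ when there is none.

For a set $\Lambda=\{s_0<\dots<s_p\}$,
$$-\tfrac12\mathrm{dist}(u,\Lambda)^2=-\tfrac12(u-s_0)^2+\max_{x\in\{0,1\}^p}\sum_{j=1}^px_j(s_j-s_{j-1})\Big(u-\frac{s_j+s_{j-1}}2\Big),$$
because the positive terms form an initial segment and telescope. Substitute this in $F$, with separate binary variables for each $e$. For fixed $x$, the result is quadratic in $z$, with Hessian $-\sum_ec_ec_e^T\preceq-I$. Maximizing over $z$ leaves a convex quadratic function of rank at most $d$ in $n_0=m^{O(1)}$ binary variables.

Multiply this function by $18(n_0+10)$, and write it as a constant plus $q^Tx+\frac12|Bx|^2$. The matrix $B$ has $d$ rows, and all coefficients are $m^{O(1)}$. The log-partition function is at least $0$ if there is a clique, and at most $-10$ otherwise.

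To shrink the outliers, we attach $d$ nearly critical standard models. Fix $\eta>0$, and choose $\alpha\in(0,1/2]$ with $\alpha\|B\|^2\le\eta$ and $1/\alpha=m^{O(1)}$. Add $d$ groups of $M$ new variables, and let $\xi_k=M^{-1/2}\sum(2x_i-1)$, summed over group $k$. With $x$ still denoting the old variables, use the log-weights
$$q^Tx+\tfrac12\big|\sqrt\alpha\,Bx+\sqrt{1-\alpha}\,\xi\big|^2 .$$
The quadratic part $P$ has the same nonzero eigenvalues as $\frac12\alpha BB^T+2(1-\alpha)I$. Thus it has rank $d$ and norm at most $2+\eta/2$.

Let $u=(Bx)_k$, and average over the variables of group $k$:
$$\mathbf E\exp\tfrac12\big(\sqrt\alpha\,u+\sqrt{1-\alpha}\,\xi_k\big)^2=\int\varphi_1(z)e^{\sqrt\alpha uz}\cosh^M\!\Big(z\sqrt{(1-\alpha)/M}\Big)dz.$$
Use $a^2/2-a^4/12\le\log\cosh a\le a^2/2$ and Jensen's inequality. The integral equals $\alpha^{-1/2}e^{u^2/2}$ times a factor between $\exp(-\mathbf Ez^4/(12M))$ and $1$, where $z\sim\mathcal N(u/\sqrt\alpha,1/\alpha)$.

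We have $\mathbf Ez^4=m^{O(1)}$ uniformly in $x$. So for some $M=m^{O(1)}$, the new log-partition function equals the old one plus a known constant, up to an error of $1$. Rounding $q$ and the factor of $P$ to $O(\log m)$ bits adds an error of at most $1$, and keeps $\mathbf{rank}\,P\le d$ and $\|P\|\le2+\eta$. The number of variables is $m^{O(1)}$, with an exponent independent of $d$. The two reductions give the following.

**Theorem 4 (Lower bounds)** *Assume the randomized exponential time hypothesis, and consider bounded-error algorithms that estimate $Z(Q)$ within $1$.*

*(a) There is $c>0$ such that none handles the models $Q=D(q)-N$, $N\succeq0$, in time $\det(I+N)^c$ times a polynomial in the input length. This remains true if $N$ has rank one, and also if $\|N\|\le n^{O(1)}$.*

*(b) For any fixed $\eta>0$ and computable $f$, none handles the models $Q=D(q)+P$ with $P\succeq0$, $\mathbf{rank}\,P\le d$, $\|P\|\le2+\eta$ and entries of $O(\log n)$ bits, in time $f(d)n^{o(d)}$.*

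The constant $2$ in (b) is sharp. If $\|P\|\le2-\eta$, a diagonal shift turns $P$ into a bulk, and the time is polynomial for every rank.

## 7 The Maximum-Likelihood Problem

Fix $\rho<1$, $b>0$ and $P_0,N_0\succeq0$. Let $\mathcal C_0$ be the cost (3) of this pair, and consider the convex class
$$\mathcal Q=\{D(q)+R+P-N:\ \|q\|_\infty\le b,\ \|R\|\le\rho,\ 0\preceq P\preceq P_0,\ 0\preceq N\preceq N_0\}.$$
Every member has cost at most $e^{\mathbf{rank}P_0}\mathcal C_0\le\mathcal C_0^3$, and the diameter of $\mathcal Q$ is polynomial in $\mathcal C_0$ and $b$.

Given the second-moment matrix $S$ of any binary data set, fitting by maximum likelihood means minimizing $Z(Q)-\mathbf{Tr}\,QS$ over $\mathcal Q$. For a sample $x$ from the model $Q$, the matrix $xx^T-S$ is an unbiased estimate of the gradient, with Frobenius norm at most $n$. Theorem 3 supplies such samples to any required accuracy, and projection on $\mathcal Q$ is a semidefinite program. The stochastic subgradient method [25] therefore finds an $\epsilon$-optimal model, with probability at least $3/4$, in time polynomial in $\mathcal C_0$, $b$ and $1/\epsilon$.

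The same method, followed by one evaluation of $Z$, approximates
$$Z_{\mathcal Q}(Q):=\min_{Q'\in\mathcal Q}\ Z(Q')+\|Q-Q'\|_1,$$
where $\|\cdot\|_1$ is the entrywise norm. This function is convex. Since $Z$ is $1$-Lipschitz in that norm, every symmetric $Q$ satisfies
$$0\le Z_{\mathcal Q}(Q)-Z(Q)\le2\min_{Q'\in\mathcal Q}\|Q-Q'\|_1 .$$
This is the guarantee of the cardinality bound, with the two-parameter family of standard models replaced by the full-dimensional class $\mathcal Q$. Its evaluation is randomized, however, so it does not give a deterministic certificate as the cardinality bound does.

## A Coarse Estimates

*Proof of (E1).* Consider the binary tree of initial segments. Let $\mathcal Z_a$ be the total weight below the node $a$. Let $c_a$ be the median of $O(n+\log(1/\epsilon))$ estimates of it, computed when first needed and then stored. At leaves, use the exact weight. By a union bound, all $c_a$ are within a factor $F$ of $\mathcal Z_a$, except with probability $\epsilon/2$.

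Run the lazy random walk in which the edge from $a$ to its parent has weight $c_a$. Its stationary law, conditioned on the leaves, is the model. The leaves have stationary mass at least $1/(2nF)$, and the root at least $1/(2nF^2)$.

The weighted degrees in the subtree of $a$ sum to at most $2nF^2c_a$. Any set that avoids the root is covered by the subtrees of its topmost nodes, whose parent edges leave the set. The conductance is therefore at least $1/(4nF^2)$. By Cheeger's inequality, the walk started at the root mixes in polynomial time. Repeating it until it ends at a leaf gives the sampler.

To estimate $\mathcal Z$, fix the variables one at a time, each to its empirically more likely value, and estimate the conditional probability of that value by sampling. Divide the weight of the final configuration by the product of these estimates.

*Proof of (E2).* Let $X=\log(\hat{\mathcal Z}/\mathcal Z)$. Then $\mathbb P(X<-1)\le1/e$ and $\mathbf E_{\mathbb P}\max(-X,0)\le1/e$. Hence $\mathbf E_{\mathbb P}\max(X,0)\le k+1$, and $\mathbb P(X>4k+4)\le1/4$. It follows that
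$$\mathbb Q(X\ge-1)\ge e^{-4k-4}\,\mathbb P(-1\le X\le4k+4)\ge e^{-4k-4}/3 .$$
The largest of $M=\lceil9e^{4k+4}\rceil$ outputs is thus at least $\mathcal Z/e$ with probability at least $0.95$. By Markov's inequality, it exceeds $20M\mathcal Z$ with probability at most $0.05$.

## B The Decoupling Inequality

Let $X$ be the sum inside the expectation on the left of (14), and let $b^2=\sum_i\max_jf_i(j)^2$. Fix $\Xi$. Under the uniform law of $T$, Hoeffding's lemma gives $\log\mathbf Ee^{sX}\le s^2b^2/2$ for all real $s$. The variational formula for relative entropy then gives
$$s\,\mathbf E[X\mid\Xi]\le\mathrm{KL}\big(\mathrm{law}(T\mid\Xi)\,\|\,\mathrm{law}(T)\big)+s^2b^2/2 .$$
Averaging over $\Xi$ and optimizing over $s$ proves (14).

## C Finite Precision

For rational input, the algorithms can be run with a polynomial overhead in the input length. An entrywise $l_1$ error $\delta$ in the parameters changes every log-weight by at most $\delta$, so approximate factors in (4) suffice.

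Weights are only added, multiplied and divided, so they can be stored through their logarithms without cancellation. The Gaussian covariances that we invert are bounded below by an inverse polynomial in $n$. Gaussian samples can be truncated and rounded.

It is therefore enough to keep a number of bits polynomial in the input length and in the logarithm of the number of operations. The probabilities of each discrete choice are then accurate to much less than $\epsilon$ divided by the number of choices. The rounded and exact executions can be coupled to make the same choices, except with probability $\epsilon$.
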